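# Admissibility thresholds in inverse binomial sampling under normalized linear-linear and inverse-linear loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability $p$ is estimated from the number $N$ of Bernoulli trials needed to obtain $r$ successes. The loss is normalized linear-linear or inverse-linear, with weights $a$ and $b$ for underestimation and overestimation. For each loss, Mendo gave an estimator with guaranteed risk which is minimax at one value of $a/b$. That value is shown to be an exact threshold: the estimator is admissible if and only if $a/b$ does not exceed it. Thus, for every $r\ge2$, the unbiased estimator $(r-1)/(N-1)$ is admissible for normalized mean absolute error, whereas $\sqrt{r(r-1)}/N$ is inadmissible for mean symmetric ratio. More generally, admissibility under linear-linear loss is characterized for all estimators of the form $\Omega/N+O(N^{-1-\delta})$. Under inverse-linear loss it is characterized for all estimators $\Omega/(N+d)$ when $a\le b$ or $r\ge10$, and for those with $\Omega\le r$ in every case.

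*Keywords:* Sequential estimation, Inverse binomial sampling, Admissibility, Asymmetric loss function, Factorial series.

## 1 Motivation and considered problem

In inverse binomial sampling (Haldane 1945), Bernoulli trials are observed up to the $r$-th success, and the success probability $p$ is estimated from the number $N$ of trials. Mendo (2010) assesses an estimate $\hat p$ through $x=\hat p/p$, using the *linear-linear* loss
$$L(x)=a(1-x)^++b(x-1)^+\tag{1}$$
or the *inverse-linear* loss
$$L(x)=a(1/x-1)^++b(x-1)^+ .\tag{2}$$
For $a=b=1$ the respective risks are the normalized mean absolute error and the mean *symmetric ratio* $\max\{\hat p/p,p/\hat p\}$ minus $1$. He proposes $(r-1)/(N-1)$ for (1) and an estimator $\tilde\Omega/N$ for (2), and proves that their risks stay below their limits as $p\to0$. He also finds a value of $a/b$ for which each is minimax.

These properties concern the largest value of the risk. They leave open whether another estimator can do better *for every* $p$. The question studied here is for which degrees of asymmetry $a/b$ this is impossible, that is, for which of them the estimators are admissible. It does not appear to have been considered before.

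Several lines of work are related to it. Mendo (2012) determines the least possible asymptotic risk in inverse binomial sampling. Karlin and Rubin (1956) show that monotone procedures form an essentially complete class under monotone likelihood ratio, and Karlin (1957) studies their admissibility when there are finitely many actions. Hwang (1982) obtains tail conditions that are necessary for admissibility in discrete exponential families under weighted squared error. The closest work on priors is by Barnes et al (2025). For a Poisson mean, they prove that an increasing function satisfying a summability condition is the posterior median for some prior. They mention the negative binomial model and other losses as directions for further study.

The main difficulty is that the estimators above were not derived from priors, so suitable priors have to be constructed. For (1) this is done by solving finite linear systems and passing to a limit, as in Barnes et al (2025). The limit may be improper, and its growth near $p=0$ must be controlled. For (2) Bayes estimators are not posterior quantiles, and positivity of the solution does not follow from monotone likelihood ratio. Two different arguments are developed for this case.

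Section 2 states the results, Section 3 discusses them, and Section 4 gives the proofs.

## 2 Main results

Throughout, $r\ge2$, $a,b>0$ and $q=1-p$. The probability function of $N$ is $f_p(n)=\binom{n-1}{r-1}p^rq^{n-r}$, $n\ge r$. A positive sequence $g=(g_n)$ defines the estimator $g_N$, with risk $\eta_g(p)=\sum_nf_p(n)L(g_n/p)$. It is *admissible* if no estimator, randomized or not, has a risk that is no larger for all $p\in(0,1)$ and smaller for some $p$. It will be called *regular*, with constant $\Omega>0$, if
$$ng_n=\Omega+O(n^{-\delta})\quad\text{for some }\delta>0 .$$

Let $\gamma(t,u)=\Gamma(t)^{-1}\int_0^ux^{t-1}e^{-x}dx$ and $\varphi(x)=x^{r-1}e^{-x}/(r-1)!$. The following facts are taken from Mendo (2010, Sections 2 and 3.2; 2012, Theorems 1 and 3). If $ng_n\to\Omega>0$, then as $p\to0$ the risk tends to
$$\bar\eta(\Omega)=\int_0^\infty L(\Omega/x)\varphi(x)\,dx .$$
The derivative $\bar\eta'$ is increasing and has a single zero $\Omega^*$. No estimator has maximum risk below $\eta^*=\bar\eta(\Omega^*)$. The inequality $\Omega\ge\Omega^*$ is equivalent, for (1) and (2) respectively, to
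$$(a+b)\,\gamma(r-1,\Omega)\ge a,\tag{3}$$
$$b\,\Omega^2\gamma(r-1,\Omega)\ge a\,r(r-1)\bigl(1-\gamma(r+1,\Omega)\bigr).\tag{4}$$

An estimator whose constant is too small can be improved by changing it for large $N$ only.

**Proposition 1.** *Consider either loss, and let $g$ be nonincreasing with $ng_n\to\Omega\in(0,\Omega^*)$. For all large $M$, multiplying $g_n$ by $\Omega^*/\Omega$ for $n\ge M$ strictly reduces the risk at every $p\in(0,1)$.*

A constant that is too large is also asymptotically suboptimal, but it does not lead to inadmissibility.

**Theorem 1.** *Under the loss (1), a regular estimator with constant $\Omega$ is admissible if and only if $\Omega\ge\Omega^*$ and $1\ge g_r\ge g_{r+1}\ge\cdots$.*

**Theorem 2.** *Under the loss (2), consider $\hat p=\Omega/(N+d)$ with $\Omega>0$, $d>-r$. The condition*
$$\Omega^*\le\Omega\le r+d\tag{5}$$
*is necessary for admissibility. It is also sufficient if $a\le b$, or $\Omega\le r$, or $\Omega\ge10$. In particular, it is always sufficient when $r\ge10$.*

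The constant $\tilde\Omega$ of Mendo (2010) is the solution in $(r-1,r)$ of
$$\frac ab=\frac{\tilde\Omega\,(\tilde\Omega-r+1)}{(r-1)(r-\tilde\Omega)} .\tag{6}$$
It equals $\sqrt{r(r-1)}$ for $a=b$. Let $\tau_r=\gamma(r-1,r-1)/(1-\gamma(r-1,r-1))$, and let $\tilde\tau_r$ be the value of $a/b$ for which $\tilde\Omega=\Omega^*$. These are the ratios at which his two estimators are minimax (Mendo 2010, Proposition 2). The question of Section 1 has the following complete answer.

**Theorem 3.** *For every $r\ge2$:*

1. *Under (1), $(r-1)/(N-1)$ is admissible if and only if $a/b\le\tau_r$.*
2. *Under (2), $\tilde\Omega/N$ is admissible if and only if $a/b\le\tilde\tau_r$.*
3. *$\tilde\tau_r<1<\tau_r$.*

## 3 Discussion and additional properties

### 3.1 Significance of the results

The symmetric case $a=b$ falls on opposite sides of the two thresholds. Haldane's unbiased estimator cannot be uniformly improved in normalized mean absolute error, although it is not minimax. On the other hand, $\sqrt{r(r-1)}/N$ can be uniformly improved in mean symmetric ratio, although it is very nearly minimax. Whenever either estimator is inadmissible, Proposition 1 supplies a better one, which retains the original risk guarantee.

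The proofs also show that the admissible estimators found here are Bayes with respect to proper priors when $\Omega>\Omega^*$ and $g_r<1$.

Theorem 2 does not decide whether (5) is sufficient when both $a>b$ and $r<\Omega<10$. This case does not arise in Theorem 3, nor for the maximum likelihood estimator $r/N$.

### 3.2 Comparison with minimax estimators

The boundary value $\Omega=\Omega^*$ belongs to the admissible side. This yields estimators of elementary form that have both optimality properties.

**Proposition 2.** *Under (1), $\min\{1,\Omega^*/(N-1)\}$ is admissible and minimax for all $a,b$. Under (2), $\Omega^*/N$ is minimax, and it is admissible if and only if $\Omega^*\le r$, which holds in particular for $a\le b$.*

The minimax part follows readily from the gamma randomization of Huber (2017). Minimaxity of $\Omega^*/(N-1)$ for normalized absolute error was conjectured by Mendo (2012, Section 4.2).

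## 4 Proofs

The letters $C,c$ denote positive constants that may change from line to line. Use will be made of the identity $\gamma(t-1,u)=\gamma(t,u)+u^{t-1}e^{-u}/\Gamma(t)$ and of the bounds of Chen and Rubin (1986),
$$\gamma(t,t-1/3)<1/2<\gamma(t,t),\qquad t\ge1.\tag{7}$$

*Proof of Proposition 1.* Let $\rho=\Omega^*/\Omega>1$. The function $L(\rho x)-L(x)$ is negative for $x\le1/\rho$, increasing on $[1/\rho,1]$ and positive for $x\ge1$. Hence, for each $p$, the terms $f_p(n)[L(\rho g_n/p)-L(g_n/p)]$ are nonnegative up to some index and negative afterwards.

Their sum tends to $\eta^*-\bar\eta(\Omega)<0$ as $p\to0$, so it is negative for all $p$ up to some $p_0>0$. For these $p$ every tail of the series is negative as well. If $\rho g_M\le p_0$, then for $p>p_0$ all terms with $n\ge M$ are negative. ∎

In Lemmas 1–3, $g$ is regular and nonincreasing, with $g_r\le1$ and $\Omega\ge\Omega^*$. Let $n_0$ be the first index with $g_n<1$. For $n\ge n_0$ put
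$$\ell_n(p)=\binom{n-1}{r-1}p^rq^{n-n_0}\le\frac Cn(np)^re^{-np}.\tag{8}$$
Let $\psi(x)=xL'(x-)$. For a measure $\mu$ on $(0,1)$ with $\int p^{r-1}d\mu<\infty$, define the convex functions
$$R_n(x)=\int L(x/p)\,\ell_n(p)\,d\mu(p).$$
The measure $\mu$ is said to *generate* $g$ if it charges every open subinterval of $(0,1)$ and $g_n$ minimizes $R_n$ for each $n\ge n_0$. In that case the kink of $L$ makes $R_n$ strictly convex on $(0,1)$, so the minimizer is unique. Taking left derivatives gives
$$\int\psi(g_n/p)\,\ell_n(p)\,d\mu(p)\le0,\qquad n\ge n_0.\tag{9}$$

**Lemma 1.** *For either loss there are constants $x_0\in(0,1)$ and $C$, independent of $\mu$, such that $\int p^{r-1}d\mu<\infty$ and (9) imply*
$$\mu([x,2x])\le C\mu([x_0,1))\quad\text{for all }x>0 .$$
*If $\Omega>\Omega^*$, they also imply that $\mu$ is finite.*

*Proof.* Let $D_M(p)=\sum_{n=n_0}^M\psi(g_n/p)\ell_n(p)$. By (8) and the bound $|\psi(g_n/p)|\le C(np+1/(np))$, the function $D_\infty$ is bounded, and the terms with $np\notin[p^{1/4},p^{-1/4}]$ contribute $O(p^{1/4})$ to it.

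For the other terms, $\ell_n(p)=p\varphi(np)(1+O(p^{3/4}))$. They also satisfy $\psi(g_n/p)=\psi(\Omega/(np))(1+O(p^{3\delta/4}))$, except when $|np-\Omega|=O(p^{3\delta/4})$, and the exceptions contribute $O(p+p^{3\delta/4})$. What remains is a Riemann sum for $\psi(\Omega/x)\varphi(x)$, a function of bounded variation. Thus, for some $\kappa>0$,
$$D_\infty(p)=\Omega\bar\eta'(\Omega)+O(p^\kappa).$$
The terms of $D_\infty$ are positive while $g_n>p$ and negative afterwards. Since $\bar\eta'(\Omega)\ge0$,
$$D_M(p)\ge\min\{0,D_\infty(p)\}\ge-Cp^\kappa\quad\text{for all }M,\ p.\tag{10}$$

For $p<g_M$ one has $D_M(p)\ge b\sum_{n\le M}\ell_n(p)\ge0$. For large $M$ this is at least $c$ on $[g_M/2,g_M)$, because there $\ell_n\ge c/M$ for $M/2\le n\le M$. As $\int D_M\,d\mu\le0$ by (9),
$$\mu([g_M/2,g_M))\le C\int_{[g_M,1)}p^\kappa d\mu .$$
Since $g_{n+1}/g_n\to1$, values $x_0>x_1>\cdots$ of $g$, at large indices, can be chosen with $1/2\le x_{i+1}/x_i\le2/3$. Put $W_i=\int_{[x_i,1)}p^\kappa d\mu$. Then $\mu([x_{i+1},x_i))\le CW_i$, and so $W_{i+1}\le(1+Cx_i^\kappa)W_i$. The product of these factors converges, which proves the first assertion.

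It follows that $\int p^\kappa d\mu<\infty$. By (10) and Fatou's lemma, $\int(D_\infty+Cp^\kappa)\,d\mu<\infty$. If $\Omega>\Omega^*$ the nonnegative integrand has a positive limit at $0$, so $\mu$ is finite. ∎

The treatment of $\Omega=\Omega^*$ in the next lemma adapts the truncation method of Blackwell (1951) and Brown (1966) for invariant estimators.

**Lemma 2.** *For either loss, if some measure $\mu$ generates $g$, then $g$ is admissible.*

*Proof.* By sufficiency and convexity it is enough to show that a nonrandomized $h$ with $\eta_h\le\eta_g$ equals $g$. Suppose the first index with $h_n\neq g_n$ were some $n<n_0$. Then
$$\liminf_{p\to1}q^{r-n}(\eta_h(p)-\eta_g(p))\ge\tbinom{n-1}{r-1}L(h_n)>0,$$
which is impossible. Hence $h_n=g_n$ for $n<n_0$, and with $\Delta_n(p)=L(h_n/p)-L(g_n/p)$,
$$\sum_{n\ge n_0}\ell_n(p)\Delta_n(p)\le0\quad\text{for all }p.\tag{11}$$

If $\Omega>\Omega^*$, then $\mu$ is finite by Lemma 1, and $\sum_n\ell_n(p)L(g_n/p)$ is bounded by (8). Integration gives $\sum R_n(h_n)\le\sum R_n(g_n)<\infty$, so $h=g$.

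Now let $\Omega=\Omega^*$. Put $e_n=L(h_n/g_n)$ and $E_i=\sum_{2^i\le n<2^{i+1}}e_n/n$. For large $i$, $p=2^{-i}$ and $n$ in this range, $f_p(n)\ge c/n$ and $e_n\le C(1+L(h_n/p))$. Since $\eta_h$ is bounded, so is $(E_i)$.

Both losses satisfy $|L(xy)-L(x)|\le CL(y)(x+1/x)$. By (8),
$$\ell_n(p)|\Delta_n(p)|\le C\,\frac{e_n}{n}\min\{np,\,1/(np)\}.$$
Let $\sigma$ be any measure on $(0,1)$ with $\sup_x\sigma([x,2x])<\infty$, and put $\beta_n(\sigma)=\int\ell_n\Delta_n\,d\sigma$. Integrate (11) over $p\ge2^{-i}$. Apply the last bound to the terms with $n\ge2^i$, and to the omitted range $p<2^{-i}$ of the terms with $n<2^i$. This gives
$$\sum_{n<2^i}\beta_n(\sigma)\le C\sum_n\frac{e_n}n\min\Bigl\{\frac n{2^i},\frac{2^i}n\Bigr\}\le C\bar E_i,\qquad\bar E_i=\sum_l2^{-|l-i|}E_l .\tag{12}$$

First take $d\sigma=dp/p$. Then $n\beta_n=H_n(h_n/g_n)-H_n(1)$, where
$$H_n(y)=n\int_0^1L(yg_n/p)\,\ell_n(p)\,\frac{dp}p\longrightarrow\bar\eta(y\Omega^*).$$
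The limit follows from dominated convergence and is locally uniform by convexity. It has a strict minimum at $y=1$. On each side of $1$, $H_n(y)-H_n(1)$ is a convex function of $L(y)$ that vanishes at $0$; for (2) this uses that $L$ is also convex in $1/x$.

Consequently, for each small $\varepsilon>0$ there is $c_\varepsilon>0$ such that $n\beta_n\ge c_\varepsilon(e_n-2\varepsilon)$ for all large $n$. As $(\bar E_i)$ is bounded, (12) yields $\sum_{l<i}E_l\le2\varepsilon i+C_\varepsilon$. The averages of $(E_i)$, and hence those of $(\bar E_i)$, therefore tend to $0$. In particular $\liminf\bar E_i=0$.

Finally take $\sigma=\mu$, as Lemma 1 permits. Now $\beta_n=R_n(h_n)-R_n(g_n)\ge0$, and (12) forces all these differences to vanish. Thus $h=g$. ∎

**Lemma 3.** *A generating measure exists in each of the following cases:*

*(i) the loss is (1);*

*(ii) the loss is (2), $a\ge b$, and $g_n=\Omega/(n+d)$ with $\Omega\ge10$.*

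*Proof.* Put $\iota=0$ in case (i) and $\iota=2$ in case (ii). For $j\ge n_0$ let $\nu_j$ be the uniform distribution on $[g_{j+1},g_j]$, understood as a point mass if the endpoints agree. Let $\nu_{n_0-1}$ be uniform on $(g_{n_0},1)$. For $M\ge n_0$ and $0\le\epsilon\le b/a$, consider the following equations in $\alpha,w_{n_0-1},\dots,w_{M-1}$:
$$\alpha+\epsilon\sum_{n\le j<M}w_j\int q^{n-n_0}d\nu_j=\sum_{j<n}w_j\int(p/g_n)^\iota q^{n-n_0}d\nu_j,\qquad n_0\le n\le M.\tag{13}$$
There is one more unknown than there are equations. The *infinite system* is (13) with $M=\infty$, $\alpha=0$, $\epsilon=b/a$ and $\sum w_j<\infty$.

For a nonnegative solution with $\epsilon=b/a$, put $\mu=p^{1-r}\sum w_j\nu_j$. Equation $n$ then implies that $-a\alpha\binom{n-1}{r-1}$ is a subgradient of $R_n$ at $g_n$. It therefore suffices to find a strictly positive solution of the infinite system.

*Step 1: every nonzero nonnegative solution, finite or infinite, has all its unknowns positive.* If both sides of one equation vanished, all unknowns would vanish (for $\epsilon=0$, use equation $M$). Equation $n_0$ thus gives $w_{n_0-1}>0$, and for finite $M$ equation $M$ gives $\alpha>0$.

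Suppose that $w_n=0$ with $n_0\le n<M$. Normalize the two sides of equation $n$ to probability distributions for $p$, regarding $\alpha$ as a mass at $0$. Denote expectation under the left and right distributions by $\mathrm E$ and $\mathrm E'$. Put $Z=q/(1-g_n)$, $\bar Z=\mathrm E'Z$ and $\sigma_k=g_n/g_{n+k}$. Then $Z\ge1$ under $\mathrm E$, while $\bar Z<1$. As $w_n=0$, equation $n+1$ reads
$$\mathrm EZ=\sigma_1^\iota\bar Z.\tag{14}$$
In case (i) this is a contradiction.

In case (ii) write $t=n+d$ and $G=g_n=\Omega/t$, so that $\sigma_k=1+k/t$. For $k\ge1$ define
$$\Phi_k(p)=\begin{cases}\sigma_k^{-2}Z^k,&0\le p\le g_{n+k},\\-(p/G)^2,&g_{n+k}<p\le G.\end{cases}$$
Since $\epsilon\le1$, equation $n+k$ gives $\mathrm E\Phi_k\ge\mathrm E'Z^k$. By Jensen's inequality,
$$\mathrm E\Phi_k\ge\bar Z^k\ge1-k(1-\bar Z).\tag{15}$$
This remains true for $n+k>M$. Indeed, $\Phi_k=\Phi_{M-n}$ almost surely except at $p=0$, and $\Phi_k(0)$ increases with $k$ because $(1-G)\sigma_1^2\le e^{(2-\Omega)/t}<1$.

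Put $\Lambda=2/(\sigma_1^2-1)\ge t-1/2$ and $Y=\Lambda(Z-1)$. By (14), $\mathrm E(Y-1)=1-\Lambda\sigma_1^2(1-\bar Z)$, and $\Lambda\sigma_1^2>t$. Thus (15) is contradicted if, for some $k\le t$,
$$\Phi_k\le Y-1\quad\text{on }[0,G].\tag{16}$$

Take $v=2.1/(\Omega-2.1)\le21/79$ and $k=\lceil v(t-\Omega)\rceil$. Then $v\Omega=2.1(1+v)$, so $k\le vt-1$. Note that $Y=Y_0(1-p/G)$ with $Y_0=\Lambda\Omega/(t-\Omega)\ge\Omega$. Hence $Y\ge2(1-p/G)\ge1-(p/G)^2$, which is (16) for $p>g_{n+k}$.

For $p\le g_{n+k}$, the bound $t+k\le(1+v)\Lambda$ gives
$$Y\ge\frac{Y_0k}{t+k}\ge\frac{\Lambda\Omega v}{t+k}\ge2.1 .$$
As $\sigma_k^{-2}Z^k$ is convex in $Y$, it suffices to verify $\sigma_k^{-2}Z^k\le Y-1$ at $Y=2.1$ and at $Y=Y_0$. The function $U(x)=e^{2.1x}/(1+x)^2$ increases for $x\ge0$, and $U(21/79)=1.090\ldots<1.1$.

At $Y=2.1$, Bernoulli's inequality gives $Z\le\sigma_1^{2.1}\le e^{2.1/t}$. Hence $\sigma_k^{-2}Z^k\le U(k/t)<1.1$.

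At $Y=Y_0$ one has $Z=1/(1-G)$ and $(Y_0-1)/Z=\Lambda G-1+G\ge\Omega-1\ge9$. Moreover,
$$k-1\le vt(1-G),\qquad-(1-G)\log(1-G)\le G(1-G/2),\qquad\sigma_k\ge(1+v)^{1-G}.$$
Since $v\Omega/2>1>2\log(1+v)$, these imply
$$\sigma_k^{-2}Z^{k-1}\le\frac{e^{v\Omega(1-G/2)}}{(1+v)^{2(1-G)}}\le\frac{e^{v\Omega}}{(1+v)^2}=e^{2.1}U(v)<1.1\,e^{2.1}<9 .$$
This proves (16) and completes Step 1.

*Step 2: the finite systems have positive solutions.* Fix $M$. Let $\mathcal E$ be the set of $\epsilon\in[0,b/a]$ for which (13) has a nonzero nonnegative solution. This set is closed by compactness.

It is also relatively open. For $\epsilon\in\mathcal E$ the solution is strictly positive. The solution space is one-dimensional, since otherwise it would contain a nonzero boundary point of the positive orthant, contrary to Step 1. The matrix therefore has full rank, and its null vector varies continuously with $\epsilon$.

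Finally, $0\in\mathcal E$. With $\epsilon=0$ and $\alpha=1$ the equations determine $w_{n_0-1}>0,w_{n_0},\dots$ successively. The sign of $w_n$ is that of $1-\sigma_1^\iota\,\mathrm E'q\ge1-\sigma_1^\iota(1-g_n)>0$. Hence $\mathcal E=[0,b/a]$.

*Step 3: passage to the limit.* Take $\epsilon=b/a$, and normalize the corresponding measure $\mu_M$ by $\mu_M([x_0,1))=1$. It satisfies (9) for $n\le M$ by (13), and for $n>M$ because it is carried by $[g_M,1)$. Lemma 1 gives $\mu_M([x,2x])\le C$ uniformly in $M$ and $x$.

The weights are therefore bounded, with $\sum_{j\ge J}w_j\le Cg_J$ uniformly in $M$. In addition, by (10),
$$a\alpha\sum_{n=n_0}^Mg_n\binom{n-1}{r-1}\le-\int D_M\,d\mu_M\le C,$$
so $\alpha\to0$ as $M\to\infty$. Along a subsequence the weights converge in $\ell^1$ to a solution of the infinite system. It is nonzero, because only finitely many $\nu_j$ charge $[x_0,1)$. By Step 1 it is strictly positive. ∎

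*Proof of Theorem 1.* Sufficiency follows from Lemmas 2 and 3. For necessity, note first that replacing a value $g_n>1$ by $1$ reduces the risk.

Next suppose $g_n<g_{n+1}\le1$. The argument here is of the type used by Karlin and Rubin (1956). Choose $p_0\in(g_n,g_{n+1})$ and put $\vartheta=f_{p_0}(n)/f_{p_0}(n+1)$. Increase $g_n$ by $\varepsilon$ and decrease $g_{n+1}$ by $\vartheta\varepsilon$, without crossing $p_0$. The quantity $X=f_p(n)-\vartheta f_p(n+1)$ has the sign of $p-p_0$. The risk changes by at most $b\varepsilon X/p$ for $p\le p_0$, and by at most $-a\varepsilon X/p$ for $p\ge p_0$. Hence $g$ is inadmissible.

The necessity of $\Omega\ge\Omega^*$ now follows from Proposition 1. ∎

The remaining cases of Theorem 2 require a different construction, in which the prior density is a power series. In Lemmas 4–6, $\Omega>0$ and $\zeta>0$ satisfy $\zeta\ge\Omega-1$, and $m=\lceil\Omega\rceil$. For $0<y<\Omega$ put $v=y/\Omega$ and $Q(w)=1-v+ve^w$, and define $\xi_\zeta(y)\in(0,1)$ by the principal value integral
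$$\pi\cot(\pi\xi_\zeta(y))=\mathrm{p.v.}\!\int_{-\infty}^\infty\frac{e^{yw}}{(1-e^w)\,Q(w)^\zeta}\,dw.\tag{17}$$
The next lemma is an instance of the classical exponential representation of Pick functions.

**Lemma 4.** *The function $S(s)=\zeta\int_0^1(1-u)^{\zeta-1}(1+u\Omega/s)^s\,du$ satisfies*
$$\log S(s)=\log S(\infty)-\int_0^\Omega\frac{\xi_\zeta(y)}{s+y}\,dy,\qquad s>0 .$$

*Proof.* It may be assumed that $\zeta>\Omega-1$, as the boundary case follows by taking a limit. The function $S$ is holomorphic outside $[-\Omega,0]$, including at $\infty$, and positive on the real part of this domain. It is bounded near $0$, where $|(1+u\Omega/s)^s|\le C(1+|\mathrm{Re}\,s+u\Omega|^{-1/2})$.

By Euler's integral, $S(-y)={}_2F_1(y,1;\zeta+1;\Omega/y)$. Exchanging the first two parameters gives, for $0<\mathrm{Re}\,y<\zeta+1$ and $\mathrm{Im}\,y<0$,
$$S(-y)=\frac v{B(y,\zeta+1-y)}\int_0^1\frac{u^{y-1}(1-u)^{\zeta-y}}{v-u}\,du,\qquad v=y/\Omega,$$
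where $B$ is the beta function. Move the path to the upper semicircle joining $0$ and $1$. This shows that $S(-y)$ extends continuously to $y\in(0,\Omega)$. On that path, $|v-u|\ge c\max\{|1-u|,|1-v|\}$ for $v$ near $1$. Hence $S(-y)=O(|y-\Omega|^{-\beta})$ near $\Omega$, for some $\beta<1$.

For $y\in(0,\Omega)$, apply the Plemelj formula and substitute $u=ve^w/Q(w)$. The boundary value is found to be a positive multiple of $\cot(\pi\xi_\zeta(y))+i$, so its argument is $\pi\xi_\zeta(y)$. The endpoint bounds justify Cauchy's formula
$$S(s)=S(\infty)-\frac1\pi\int_0^\Omega\frac{\mathrm{Im}\,S(-y+i0)}{s+y}\,dy ,$$
and therefore $\mathrm{Im}\,S>0$ in the upper half-plane. Thus $\arg S$ is a bounded harmonic function there, with boundary values $\pi\xi_\zeta(-s)$ on $(-\Omega,0)$ and $0$ outside $[-\Omega,0]$. Its Poisson representation gives the result. ∎

Let $\{y\}$ denote the fractional part of $y$. Define $\chi(y)=\{y\}-\xi_\zeta(y)$ on $(0,\Omega)$ and $\chi(y)=1$ on $(\Omega,m)$.

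**Lemma 5.** *If $F$ is smooth, nonnegative, nonincreasing and convex on $[0,m]$, then $\int_0^m\chi F\,dy\ge0$.*

*Proof.* The integrand in (17) increases with $\zeta$, so $\xi_\zeta$ decreases with $\zeta$. For $\zeta=0$ and $0<y<1$ the integral equals $\pi\cot\pi y$. Hence $\xi_\zeta(y)\le y$ for $y<1$, which settles the case $\Omega\le1$.

Let $\Omega>1$. By monotonicity it suffices to treat $\zeta=\Omega-1$; write $\xi$ for $\xi_{\Omega-1}$. Changing $w$ to $-w$ in (17) gives $\xi(\Omega-y)=1-\xi(y)$.

Moreover, $\xi(y)\le1/2$ for $y\le\Omega/2$. To see this, pair $w$ with $-w$ to write (17) as
$$\int_0^\infty\frac{e^{-(y-1/2)w}Q(-w)^{-\zeta}-e^{(y-1/2)w}Q(w)^{-\zeta}}{2\sinh(w/2)}\,dw .$$
For $v\le1/2$,
$$\frac d{dw}\log\frac{Q(w)}{Q(-w)}=2v\,\frac{1+(1-v)(\cosh w-1)}{1+2v(1-v)(\cosh w-1)}\ge2v,$$
and $2v\zeta\ge2y-1$. The integrand is therefore nonnegative.

These three properties of $\xi$ yield
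$$\int_0^\Omega(\tfrac12-\xi)F=\int_0^{\Omega/2}(\tfrac12-\xi(y))\bigl(F(y)-F(\Omega-y)\bigr)dy\ge\int_0^{1/2}(\tfrac12-y)\bigl(F(y)-F(\Omega-y)\bigr)dy .$$
Let $P(y)=(\{y\}-\frac12)^2/2$, which is continuous with $P'=\{y\}-\frac12$. Put $u=\Omega-m+1\in(0,1]$ and $h=\frac18-P(\Omega)=u(1-u)/2$. Integrating by parts, and using that $|F'|$ is nonincreasing,
$$\begin{aligned}\int_0^m\chi F&\ge\int_{1/2}^\Omega P'F-\int_{1/2}^1P'(y)F(y+\Omega-1)\,dy+\int_\Omega^mF\\&\ge\int_1^\Omega P|F'|-hF(\Omega)+\int_\Omega^mF .\end{aligned}$$
As $h\le m-\Omega$, convexity gives $\int_\Omega^mF\ge hF(\Omega)-h^2|F'(\Omega)|/2$. On the other hand,
$$\int_1^\Omega P\ge\frac{u(4u^2-6u+3)}{24}\ge\frac u{32}\ge\frac{h^2}2,$$
and $|F'|\ge|F'(\Omega)|$ on $[1,\Omega]$. The total is thus nonnegative. ∎

For $z>0$, let $\mathcal C_z$ be the set of functions $\sum_{j\ge0}\alpha_jB(z+j,s+1)$ with all $\alpha_j\ge0$, the series being convergent for $s>0$. In what follows $G=\Omega/(s+\Omega)$.

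**Lemma 6.** *For every real $z\ge m$, the function*
$$J_{z,\zeta}(s)=G^z\int_0^1x^{\zeta-1}(1-Gx)^s\,dx$$
*belongs to $\mathcal C_z$.*

*Proof.* The identity $B(z,s+1)B(x,s+z+1)=B(z,x)B(z+x,s+1)$ gives the following multiplication rule. If $x>0$ and $A$ is a power series with nonnegative coefficients, then
$$B(z,s+1)\int_0^1q^{s+z}p^{x-1}A(p)\,dp\in\mathcal C_{z+x},\tag{18}$$
provided that the integral converges for $s>0$.

Let $V(s)=\int_0^m\chi(y)(s+y)^{-1}dy$. This is the integral in (18) with $x=1$ and $A(p)=\int_0^m\chi(y)q^{y-z-1}dy$. The coefficient of $p^j$ in $A$ is
$$\frac1{j!}\int_0^m\chi(y)\prod_{i=1}^j(z+i-y)\,dy,$$
which is nonnegative for $z\ge m$ by Lemma 5. Hence multiplication by $V$ maps $\mathcal C_m$ into itself. Summing the exponential series shows that multiplication by $e^V$ does too.

The substitution $x=1-u$ in the definition of $J_{m,\zeta}$ gives
$$\frac{J_{m,\zeta}(s)}{B(m,s+1)}=C\,(1-G)^s\,S(s)\prod_{i=1}^m\frac{s+i}{s+\Omega}.$$
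Here
$$s\log(1-G)=-\Omega+\int_0^\Omega\frac{y\,dy}{s+y},\qquad\sum_{i=1}^m\log\frac{s+i}{s+\Omega}=-\int_0^\Omega\frac{\lfloor y\rfloor\,dy}{s+y}+\int_\Omega^m\frac{dy}{s+y}.$$
By Lemma 4, $J_{m,\zeta}(s)=Ce^{V(s)}B(m,s+1)$, which lies in $\mathcal C_m$.

It remains to show that $G^x\mathcal C_m\subset\mathcal C_{m+x}$ for $x>0$. Let $\lambda=-\log q$. For any $z'\ge m$,
$$\Gamma(x+1)(s+\Omega)^{-x}=\int_0^1q^{s+z'}\,q^{\Omega-z'}\,\frac{d\lambda^x}{dp}\,dp .$$
All nonconstant Taylor coefficients of $p/\lambda=\int_0^1q^u\,du$ are negative, so $(\lambda/p)^x$ has nonnegative coefficients. So has $q^{\Omega-z'}$. Thus (18) applies. ∎

*Proof of Theorem 2.* If $\Omega>r+d$, truncation at $1$ reduces the risk. If $\Omega<\Omega^*$, Proposition 1 applies. This proves necessity.

Assume (5). By Lemma 2 it suffices to find a generating measure. Lemma 3 provides one if $a\ge b$ and $\Omega\ge10$, so let $a\le b$ or $\Omega\le r$. For $z>2$ define
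$$\theta(z)=\gamma(z,\Omega)+\frac{b\,\Omega^2\,\gamma(z-2,\Omega)}{a(z-1)(z-2)} .$$
This is the mean of the nonincreasing function $(1+b\Omega^2/(ax^2))1_{\{x<\Omega\}}$ under the gamma distribution with shape $z$. Hence $\theta$ is continuous and strictly decreasing, and tends to $0$. By (4), $\theta(r+1)\ge1$. Fix the value $z\ge r+1$ for which $\theta(z)=1$.

This value satisfies $z\ge\Omega+1$. That is clear if $\Omega\le r$. Otherwise $a\le b$, and by (7),
$$\theta(\Omega+1)\ge\gamma(\Omega+1,\Omega)+\gamma(\Omega-1,\Omega)=2\gamma(\Omega,\Omega)>1 .$$

Write $B_j(s)=B(z+j,s+1)$. Lemma 6 now shows that, for every integer $k\ge0$,
$$T_k(s):=\int_0^G\Bigl(1+\frac{bG^2}{ap^2}\Bigr)p^{z+k-1}q^s\,dp=J_{z+k,z+k}+\frac baJ_{z+k,z+k-2}=\sum_{j\ge k}t_{jk}B_j(s)$$
with $t_{jk}\ge0$. Dividing by $B_k(s)$ and letting $s\to\infty$ identifies $t_{kk}=\theta(z+k)$, because $B_j/B_k$ decreases to $0$ for $j>k$. Thus $t_{00}=1$, and $t_{jj}<1$ for $j\ge1$. Define
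$$c_0=1,\qquad c_j=\frac1{1-t_{jj}}\sum_{k<j}t_{jk}c_k\ge0 ,$$
so that $c_j=\sum_{k\le j}t_{jk}c_k$ for all $j$. By Tonelli's theorem,
$$\sum_jc_jB_j(s)=\sum_kc_kT_k(s).\tag{19}$$

Both sides are finite. Indeed, fix $s>0$. Since $T_k\le G^kT_0$, whereas $B_k$ decays only like $k^{-s-1}$, there is $k_0$ such that $T_k\le B_k/2$ for $k>k_0$. For every $K$,
$$\sum_{j\le K}c_jB_j\le\sum_{k\le K}c_kT_k\le\sum_{k\le k_0}c_kT_k+\frac12\sum_{k\le K}c_kB_k ,$$
which bounds the partial sums.

With $\omega(p)=\sum_kc_kp^{z+k-1}>0$, equation (19) becomes
$$a\int_G^1\omega(p)q^s\,dp=b\,G^2\int_0^Gp^{-2}\omega(p)q^s\,dp,\qquad s>0.\tag{20}$$
Put $d\mu=p^{-r-1}q^{n_0+d-\Omega}\omega(p)\,dp$. Then $\int p^{r-1}d\mu<\infty$, since $z\ge3$ and $n_0+d-\Omega>0$. For $s=n+d-\Omega$ one has $G=g_n$, and (20) states that $R_n'(g_n)=0$. Hence $\mu$ generates $g$. ∎

*Proof of Theorem 3.* Part 1 follows from Theorem 1 and (3), and $\tau_r>1$ follows from (7).

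Since $\tilde\Omega<r$, Theorem 2 shows that $\tilde\Omega/N$ is admissible if and only if $\tilde\Omega\ge\Omega^*$. By (4) and (6) this means $H(\tilde\Omega)\ge0$, where
$$H(x)=\log\frac{x(r-x)\,\gamma(r-1,x)}{r(x-r+1)(1-\gamma(r+1,x))},\qquad r-1<x<r .$$
On this interval the logarithmic derivatives of $x$, $\gamma(r-1,x)$ and $1/(1-\gamma(r+1,x))$ are at most $1/x$, $(r-1)/x$ and $1$ respectively. That of $(r-x)/(x-r+1)$ is at most $-4$. Hence $H'\le-1$, and $H$ decreases from $+\infty$ to $-\infty$. By (6), $\tilde\Omega$ increases from $r-1$ to $r$ with $a/b$. This proves part 2, including the uniqueness of $\tilde\tau_r$.

For $a=b$, condition (4) at $\tilde\Omega=\sqrt{r(r-1)}$ reads $\gamma(r-1,\tilde\Omega)+\gamma(r+1,\tilde\Omega)\ge1$. Put $u=r-\tilde\Omega\in(1/2,\,0.59)$. On $[\tilde\Omega,r-1/3]$ one has $\varphi\ge e^{-0.26}\varphi(\tilde\Omega)>\frac34\varphi(\tilde\Omega)$. By (7),
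$$\gamma(r-1,\tilde\Omega)+\gamma(r+1,\tilde\Omega)=2\gamma(r,\tilde\Omega)+\frac ur\varphi(\tilde\Omega)<1-\Bigl[\frac32\Bigl(u-\frac13\Bigr)-\frac u2\Bigr]\varphi(\tilde\Omega)<1 .$$
The condition fails, so $\tilde\tau_r<1$. ∎

*Proof of Proposition 2.* Let $T$ be a sum of $N$ independent standard exponential variables. Then $pT$ has density $\varphi$ for every $p$ (Huber 2017), so $\Omega^*/T$ has constant risk $\eta^*$. Also $\mathrm E[1/T\mid N]=1/(N-1)$ and $\mathrm E[T\mid N]=N$. The loss (1) is convex in $x$ and the loss (2) is convex in $1/x$. By Jensen's inequality, $\Omega^*/(N-1)$ and $\Omega^*/N$ respectively have risk at most $\eta^*$, and are therefore minimax. Truncation at $1$ preserves this.

The statements on admissibility follow from Theorems 1 and 2. For $a\le b$, condition (4) holds at $\Omega=r$ because $\gamma(r-1,r)+\gamma(r+1,r)=2\gamma(r,r)>1$. Hence $\Omega^*\le r$. ∎

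## References

Barnes LP, Dytso A, Poor HV (2025) Linearity-inducing priors for Poisson parameter estimation under $L^1$ loss. arXiv:2505.21102

Blackwell D (1951) On the translation parameter problem for discrete variables. Annals of Mathematical Statistics 22:393–399

Brown LD (1966) On the admissibility of invariant estimators of one or more location parameters. Annals of Mathematical Statistics 37:1087–1136

Chen J, Rubin H (1986) Bounds for the difference between median and mean of gamma and Poisson distributions. Statistics & Probability Letters 4:281–283

Haldane JBS (1945) On a method of estimating frequencies. Biometrika 33:222–225

Huber M (2017) A Bernoulli mean estimate with known relative error distribution. Random Structures & Algorithms 50:173–182. Preprint version: arXiv:1309.5413

Hwang JT (1982) Semi tail upper bounds on the class of admissible estimators in discrete exponential families with applications to Poisson and negative binomial distributions. Annals of Statistics 10:1137–1147

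Karlin S (1957) Pólya type distributions, III: Admissibility for multi-action problems. Annals of Mathematical Statistics 28:839–860

Karlin S, Rubin H (1956) The theory of decision procedures for distributions with monotone likelihood ratio. Annals of Mathematical Statistics 27:272–299

Mendo L (2010) Estimation of a probability in inverse binomial sampling under normalized linear-linear and inverse-linear loss. arXiv:1009.2022

Mendo L (2012) Asymptotically optimum estimation of a probability in inverse binomial sampling under general loss functions. Journal of Statistical Planning and Inference 142:2862–2870. arXiv:1001.3084
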